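\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}^n}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\agm}{agm}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{\textbf{\Large The Minimax Regret of Imaginary Exploration}}
\author{Claude}
\date{Autonomous unpublished manuscript}

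\begin{document}
\maketitle

\begin{abstract}
A zeroth-order method learns by perturbing its decisions. With noisy real evaluations this costs regret of order $\sqrt K$ over $K$ rounds, even for quadratic losses. The complex-step method perturbs in an imaginary direction and leaves the real decision alone, but under noise it was known to give logarithmic regret only for quadratics. We determine the minimax regret for $\tau$-strongly convex losses that extend holomorphically, with uniformly bounded Hessian, to a tube of radius $\rho$ around $\R^n$. For imaginary steps of length at most $\delta<\rho$ and Gaussian noise of variance $\sigma^2$, it is asymptotic to
\[
\frac{n^2\sigma^2}{24\,\tau\rho^2}\,\agm\Big(1,\csc\frac{\pi\delta}{2\rho}\Big)^2\log^3K,
\]
where $\agm$ is the arithmetic--geometric mean. The answer is the same for one fixed loss and for arbitrary sequences chosen in advance, and a single-point method attains it. For a fixed nonconvex loss with a unique, interior and nondegenerate global minimizer, we attain an explicit constant in front of $\log^3K$ that no algorithm improves outside a set of the first category.
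\end{abstract}

{\footnotesize
\noindent\textbf{\textit{Keywords}}---zeroth-order optimization, complex-step derivative, bandit convex optimization, minimax regret.\\
\textbf{\textit{AMS Subject Classification (2020)}}---62L20, 65D25, 68W27, 90C56.}

\section{Introduction}
``\textit{Itaque elegans et mirabile effugium reperit in illo Analyseos miraculo [\dots] quod radicem imaginariam appellamus.}''---G.\,W. Leibniz\footnote{\textit{Acta Eruditorum}, 1702. Leibniz calls the imaginary root an elegant and wonderful escape.}

\medskip\noindent
A method that sees only noisy function values must try decisions that it believes to be inferior. Complex arithmetic offers an escape, since the value $f(x+iy)$ carries information about $\nabla f(x)$ while the decision $x$ stays where it is. Jongeneel~\cite{Jon21} analyzed this form of exploration under noise. We ask how much it can achieve.

Let $\KK,\M\subset\R^n$ be compact convex sets with non-empty interior, with $\M=-\M$, and let $0<\delta<\rho$. Losses $f_1,\dots,f_K$ are fixed in advance and unknown. In round $k$ the learner selects a \textbf{\textit{decision}} $x_k\in\KK$ and an \textbf{\textit{imaginary step}} $y_k\in\delta\M$. It pays $f_k(x_k)$ and queries $f_k$ once, at $z_k=x_k+iy_k$. The \textbf{\textit{regret}} is
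\[
R_K=\textstyle\sum_{k=1}^K\E[f_k(x_k)]-\min_{x\in\KK}\sum_{k=1}^Kf_k(x),
\]
written $R_K(f)$ if all losses equal $f$. This is the online setting of~\cite[Section~4.4]{Jon21}, without a restriction on the algorithm. Two assumptions are in force.

\begin{assumption}[Analytic losses]\label{ass:f}
The losses belong to the real Banach space $\HH$ of functions that are holomorphic on the tube $\Omega=\R^n+i\rho\,\mathrm{int}(\M)$, real on $\R^n$, and satisfy
\[
\|f\|_\HH=|f(0)|+\|\nabla f(0)\|_2+\textstyle\sup_{z\in\Omega}\|\nabla^2f(z)\|_2<\infty .
\]
\end{assumption}

For instance, the regularized logistic loss $\log(1+e^{-\langle a,x\rangle})+\frac\tau2\langle x,x\rangle$ is in $\HH$ when $\rho\max_{u\in\M}\langle a,u\rangle<\pi$. Remark~\ref{rem:local} treats losses that are analytic only near $\KK$.

\begin{assumption}[Noisy complex oracle]\label{ass:noise}
The answer in round $k$ is $f_k(z_k)+\xi_k$. Given the past and the learner's random choices, $\Re(\xi_k)$ and $\Im(\xi_k)$ have mean zero and variance at most $\sigma^2$, where $\sigma>0$.
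\end{assumption}

We call the noise \textbf{\textit{Gaussian}} if all these real and imaginary parts are independent $\mathcal N(0,\sigma^2)$ variables. Our lower bounds are for Gaussian noise. An \textbf{\textit{algorithm}} is any measurable rule, possibly depending on $K$, that maps an independent random seed and the earlier answers to the next query.

\subsection{Related work}
For strongly convex losses, exact gradients give regret of order $\log K$~\cite{HAK07}, and the exact minimax value is known~\cite{ABRT08}. Two noiseless evaluations per round also give logarithmic regret~\cite{ADX10,Ye26}. With one noisy real evaluation, Shamir~\cite{Sha13} proved a lower bound of order $n\sqrt K$ for quadratics. For smooth losses the dependence on $K$ is matched up to logarithms in~\cite{HL14}.

The complex-step derivative originates in~\cite{LM67,ST98}, and its use in noiseless randomized optimization is analyzed in~\cite{JYK21}. Under noise, \cite[Section~4.4]{Jon21} obtains regret $O(n^2\log K)$ for quadratic losses. For a general fixed strongly convex analytic loss, the analysis in~\cite[Section~4.2]{Jon21} gives $O(n^2K^{1/3})$. We know of no better published bound for this feedback, and of no superlogarithmic lower bound.

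Kernel estimators exploit smoothness of finite order $\beta$~\cite{PT90,BP16,APT20}; see~\cite{ACPT23,ZWZ26} for the dependence on the dimension. If the real query points are not charged, they give regret of order $K^{1/\beta}$~\cite{APT20}. This suggests letting $\beta$ grow with $K$. The kernels then amplify noise more and more, and~\cite[Section~6.3]{Jon21} asks how high smoothness can be used in a numerically sound way. Exact constants over analytic classes are classical in non-sequential regression~\cite{GLT96}.

Several of our tools are borrowed. Chebyshev-type designs were used in stochastic approximation by Fabian~\cite{Fab68}. We use the interpolation formula of M.~Riesz~\cite{Rie14}, which also underlies parameter-shift rules in quantum computing~\cite{WIWL22}, and transplant it conformally in the manner of~\cite{HT08}. Elliptic functions play a similar role in optimal recovery~\cite{Osi00}. The choice of directions is Elfving's duality~\cite{Elf52,Stu71}. The lower bound uses the van Trees inequality~\cite{GL95}, which was applied to regret in, for example,~\cite{KZ14}.

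\paragraph*{Contribution}
For a matrix $Q\succ0$, define
\begin{equation}\label{eq:constants}
\Lambda=\frac1\rho\agm\Big(1,\csc\frac{\pi\delta}{2\rho}\Big),\qquad
\Gamma(Q)=\max\big\{\Tr(A^\T Q^{-1/2}):A\in\R^{n\times n},\ A\M\subseteq\B\big\}.
\end{equation}
Consider losses with $\nabla^2f\succeq Q$ on $\KK$ and $\|f\|_\HH\le L$, where $L>\|Q\|_2$ and $0\in\mathrm{int}(\KK)$. We prove that under Gaussian noise the minimax regret is
\begin{equation}\label{eq:main}
(1+o(1))\,\tfrac1{24}\,\sigma^2\Lambda^2\,\Gamma(Q)^2\log^3K
\end{equation}
as $K\to\infty$ (Theorem~\ref{thm:minimax}). For $Q=\tau I_n$, the factor $\Gamma(Q)^2$ equals $n^2/\tau$ if $\M=\B$ and $n/\tau$ if $\M=[-1,1]^n$. In the Euclidean case the formula holds uniformly in the dimension as long as $n=K^{o(1)}$.

The upper bound is non-asymptotic. It is attained by a gradient method that reads one imaginary part per round. The lower bound covers all algorithms, including those that read real parts or explore in real directions. It needs only a single loss, and it holds in every neighbourhood of every function with a unique, interior and nondegenerate minimizer. For each such function, convex or not, we also attain~\eqref{eq:main} with $Q$ equal to the unknown Hessian at the minimizer (Theorem~\ref{thm:ncvx}). Both algorithms use the value of $\rho$.

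\paragraph*{Structure}
Section~\ref{sec:price} explains where the third power comes from. Section~\ref{sec:grad} constructs the estimator and the perturbations that show it to be optimal. Sections~\ref{sec:cvx} and~\ref{sec:ncvx} treat strongly convex and nonconvex losses, and Section~\ref{sec:disc} discusses very short steps and open questions. Two auxiliary lemmas are in the appendix.

\paragraph*{Notation}
The closed Euclidean unit ball is $\B$ and its boundary is $\mathbb S^{n-1}$. On $\CC^n$ we write $\langle a,b\rangle=\sum_ja_jb_j$, \textit{without} conjugation, while $\|\cdot\|_2$ is the Hermitian norm or the induced operator norm. For real $x$ we put $\|x\|_Q=\|Q^{1/2}x\|_2$. The Jacobian of a map $h$ is $h'$. We fix $D\ge1$ such that
\[
\KK\subseteq D\B,\qquad D^{-1}\B\subseteq\M\subseteq D\B .
\]
The positive constants $c,C,C_1,\dots$ depend only on $(\delta,\rho,D)$, and from Section~\ref{sec:lower} onwards also on $\sigma$. They have no other dependence on $n$. The values of $c$ and $C$ may change between occurrences.

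\section{The price of imaginary exploration}\label{sec:price}
This section is motivation and is not used in the proofs. For $n=1$ we have
\[
t^{-1}\Im\big(f(x+it)\big)=f'(x)-\tfrac16t^2f'''(x)+\cdots .
\]
Averaging $k$ noisy answers leaves a squared error of order $t^4+\sigma^2/(kt^2)$. This is at best of order $k^{-2/3}$, which sums to $K^{1/3}$. Mixing several step lengths cancels more of the Taylor series, but there is a limit to what it can do.

\begin{example}[A slope that is hard to see]\label{ex:sinh}
The function $h(z)=\varepsilon\sinh(Nz)$ has slope $\varepsilon N$ at the origin, although $|h|\le\varepsilon$ on the imaginary axis. About $k=\varepsilon^{-2}$ queries on that axis are needed to detect it. It stays bounded on a fixed disc if $N$ is a small multiple of $\log k$. After $k$ rounds the minimizer should therefore be uncertain by about $(\log k)/\sqrt k$, and the squares of these errors sum to order $\log^3K$.
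\end{example}

Three things are missing from this argument. The perturbation has to lie in $\HH$ and be extremal there, in every dimension. One loss has to be hard on all time scales at once. Finally, $h$ is far larger away from the imaginary axis, so the learner might profit from a few real excursions.

\section{Optimal imaginary gradient estimation}\label{sec:grad}

\subsection{Step lengths}
Let $\sn$ be the Jacobi elliptic sine of modulus $\kappa=\sin(\pi\delta/(2\rho))$. Its quarter periods are
\[
\omega=\frac{\pi}{2\agm(1,\sqrt{1-\kappa^2})},\qquad \omega'=\frac{\pi}{2\agm(1,\kappa)} .
\]
We use the following classical facts~\cite[Chapter~VI]{Neh52}, \cite[\S19.8, \S22.18]{DLMF}. The function $\sn$ is odd and $\sn'(0)=1$. It maps the rectangle $(-\omega,\omega)+i(0,\omega')$ conformally onto the upper half-plane. This map extends to a homeomorphism of the closures in the Riemann sphere, which sends $0$, $\pm\omega$, $\pm\omega+i\omega'$ to $0$, $\pm1$, $\pm1/\kappa$. Put
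\[
\alpha=\frac{\pi\omega'}{2\omega},\qquad \mathsf E=\{\sin\theta:|\Im(\theta)|<\alpha\},\qquad \mathsf V=\{t\in\CC:|\Re(t)|<\rho\}.
\]
The set $\mathsf E$ is the interior of an ellipse with foci $\pm1$.

\begin{lemma}[From the ellipse to the strip]\label{lem:map}
There is an odd conformal bijection $\Psi:\mathsf E\to\mathsf V$, real on the real axis, such that $\Psi([-1,1])=[-\delta,\delta]$ and $\Psi'(0)=1/(\alpha\Lambda)$. It satisfies
\[
\Psi(\sin\theta)=\tfrac{2\rho}{\pi}\arcsin\big(\kappa\sn(2\omega\theta/\pi)\big).
\]
\end{lemma}
\begin{proof}
Consider the rectangle $(-\frac\pi2,\frac\pi2)+i(0,\alpha)$. The sine maps it conformally onto the upper half of $\mathsf E$, and $\theta\mapsto\kappa\sn(2\omega\theta/\pi)$ maps it conformally onto the upper half-plane. Its boundary without the closed top side is sent homeomorphically onto $(-\cosh\alpha,\cosh\alpha)$ and $(-1,1)$, respectively. The bottom side is sent onto $[-1,1]$ and $[-\kappa,\kappa]$.

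Compose the second map with the inverse of the first. By Schwarz reflection we obtain a conformal bijection from $\mathsf E$ onto $\CC\setminus\{s\in\R:|s|\ge1\}$. The function $\frac{2\rho}\pi\arcsin$ maps this slit plane conformally onto $\mathsf V$, and $[-\kappa,\kappa]$ onto $[-\delta,\delta]$. The resulting map $\Psi$ is odd on $[-1,1]$ and hence on $\mathsf E$. Finally,
\[
\alpha\Psi'(0)=\frac{\pi\omega'}{2\omega}\cdot\frac{2\rho}\pi\cdot\kappa\cdot\frac{2\omega}\pi=\frac{\rho\kappa}{\agm(1,\kappa)}=\frac1\Lambda .\qedhere
\]
\end{proof}

For an integer $N\ge1$ and $j=1,\dots,2N$, define
\[
\theta_j=\frac{(2j-1)\pi}{2N},\qquad p_j=\frac1{4N^2\sin^2(\theta_j/2)},\qquad t_j=\Psi(\sin\theta_j)\in[-\delta,\delta].
\]
Riesz's formula~\cite{Rie14} states that every trigonometric polynomial $P$ of degree at most $N$ satisfies
\begin{equation}\label{eq:riesz}
P'(0)=N\textstyle\sum_{j=1}^{2N}(-1)^{j+1}p_jP(\theta_j).
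\end{equation}
Taking $P(\theta)=\sin(N\theta)$ shows that $\sum_jp_j=1$. We will use the signed step length $t_j$ with probability $p_j$.

\subsection{Directions}

\begin{lemma}[Elfving duality]\label{lem:design}
The function $\Gamma$ is continuous. For every $Q\succ0$ there is a random pair $(v,u)\in\mathbb S^{n-1}\times\M$ such that $\Gamma(Q)\,\E[vu^\T]=Q^{-1/2}$.
\end{lemma}
\begin{proof}
The convex hull of $\{vu^\T:v\in\mathbb S^{n-1},u\in\M\}$ is compact and symmetric and spans $\R^{n\times n}$, so it is the unit ball of a norm. Since $\Tr(A^\T vu^\T)=\langle v,Au\rangle$, the dual unit ball is $\{A:A\M\subseteq\B\}$. Thus $\Gamma(Q)$ is the norm of $Q^{-1/2}$, and $Q^{-1/2}/\Gamma(Q)$ lies in the convex hull.
\end{proof}

\begin{example}[Ball and cube]\label{ex:solids}
For $\M=\B$ this norm is the nuclear norm, so $\Gamma(Q)=\Tr(Q^{-1/2})$. If $Q=\tau I_n$, one can take $v=u$ uniform on the sphere. Now let $\M=[-1,1]^n$ and $Q=\tau I_n$. Taking $u$ uniform on $\{-1,1\}^n$ and $v=u/\sqrt n$ shows that $\Gamma(Q)\le\sqrt{n/\tau}$, and $A=I_n/\sqrt n$ gives equality.
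\end{example}

\subsection{The estimator}
Fix $Q\succ0$ and write $\Gamma=\Gamma(Q)$. Draw $(v,u)$ as in Lemma~\ref{lem:design} and, independently, an index $J$ with law $(p_j)$. Query $x+it_Ju$ and set
\begin{equation}\label{eq:g}
g_N(x)=(-1)^{J+1}\,\Gamma\Lambda\alpha N\;\Im\big(f(x+it_Ju)+\xi\big)\,Q^{1/2}v .
\end{equation}
This is a complex-step estimator with a random length and a sign. No function values are subtracted, and the modulus of the weight does not depend on $J$.

\begin{lemma}[Bias and second moment]\label{lem:est}
Let $\|f\|_\HH\le L$, $x\in\KK$ and $N\ge1$. Under Assumption~\ref{ass:noise},
\begin{align}
\|\E[g_N(x)]-\nabla f(x)\|_{Q^{-1}}&\le C\,\Gamma LNe^{-\alpha N},\label{eq:bias}\\
\E\big[\|g_N(x)\|_{Q^{-1}}^2\big]&\le\Gamma^2\big(\sigma^2\Lambda^2(\alpha N)^2+CL^2N\big).\label{eq:var}
\end{align}
\end{lemma}
\begin{proof}
Fix $u\in\M$ and let $\phi(t)=(f(x+itu)-f(x-itu))/(2i)$. This function is holomorphic on $\mathsf V$, it equals $\Im(f(x+itu))$ for real $t$, and $\phi'(0)=\langle\nabla f(x),u\rangle$. Since $\|\nabla f(z)\|_2\le L(1+\|z\|_2)$ on the convex set $\Omega$,
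\begin{equation}\label{eq:phi}
|\phi(t)|\le CL(|t|+|t|^2)\qquad\forall t\in\mathsf V .
\end{equation}

On the strip $|\Im(\theta)|<\alpha$, the function $T(\theta)=\Psi(\sin\theta)$ has an expansion $\sum_{m\ge1}d_m\sin(m\theta)$ with real $d_m$. Hence
\[
T(a+ib)=\textstyle\sum_md_m\cosh(mb)\sin(ma)+i\sum_md_m\sinh(mb)\cos(ma).
\]
By Parseval's identity, the mean of $\Im(T)^2$ over $a\in[0,2\pi]$ is at most that of $\Re(T)^2$, which is at most $\rho^2$. So by~\eqref{eq:phi} the mean of $|\phi(T(a+ib))|$ is at most $CL$, uniformly in $|b|<\alpha$. Shifting the contour shows that the $m$th Fourier coefficient of $\phi\circ T$ has modulus at most $CLe^{-\alpha|m|}$.

For $P(\theta)=e^{im\theta}$, the two sides of~\eqref{eq:riesz} agree if $|m|\le N$ and differ by at most $2|m|$ otherwise. It follows that
\[
\Big|N\,\E_J\big[(-1)^{J+1}\phi(t_J)\big]-\Psi'(0)\phi'(0)\Big|\le CL\textstyle\sum_{m>N}me^{-\alpha m}\le CLNe^{-\alpha N}.
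\]
Multiply by $\Gamma\Lambda\alpha\,v$ and average over $(v,u)$. The noise has mean zero, $\Lambda\alpha\Psi'(0)=1$, and $\Gamma\,\E[vu^\T]=Q^{-1/2}$. This gives~\eqref{eq:bias}.

Next, $|t_j|\le C|\sin\theta_j|\le C\sin(\theta_j/2)$ and $\sum_jp_j\sin^2(\theta_j/2)=1/(2N)$. So~\eqref{eq:phi} gives $\E[\phi(t_J)^2]\le CL^2/N$. Now~\eqref{eq:var} follows from $\|g_N(x)\|_{Q^{-1}}=\Gamma\Lambda\alpha N\,|\phi(t_J)+\Im(\xi)|$.
\end{proof}

In~\eqref{eq:var} the loss contributes order $N$ and the noise contributes order $N^2$. This is why changing the loss from round to round will not affect the leading constant.

\subsection{Extremal perturbations}
We now replace the function of Example~\ref{ex:sinh} by a radial vector field built from a Chebyshev polynomial. Its $n$ components have slopes of order $N$. Yet all of them \textit{together} have norm at most one at every query with real part $x_0$.

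\begin{lemma}[Extremal vector fields]\label{lem:fields}
Let $A\in\R^{n\times n}$ satisfy $A\M\subseteq\B$, let $x_0\in\KK$ and $\eta\in(0,\frac12]$, and let $N\ge1$ be odd. There is a holomorphic map $h_N:\Omega\to\CC^n$, real on $\R^n$, such that
\begin{enumerate}[(i)]
\item $h_N'(x_0)=(1-\eta)\Lambda\alpha N\,A$;
\item $\|h_N\|_2\le2e^{\alpha N}$ on $\Omega$, and $\|\langle\nu,h_N\rangle\|_\HH\le C\eta^{-2}e^{\alpha N}\|\nu\|_2$ for all $\nu\in\R^n$;
\item $\|h_N(x+iy)\|_2\le\exp(CN^2\|x-x_0\|_2)$ for all $x\in\R^n$ and $y\in\delta\M$.
\end{enumerate}
\end{lemma}
\begin{proof}
As $N$ is odd, there is an odd real polynomial $P_N$ with $P_N(\sin\theta)=\sin(N\theta)$. Let $s=\sin\theta$ and $\beta=|\Im(\theta)|$. Using $\sin(N\theta)=\sin\theta\sum_{j=0}^{N-1}\cos((N-1-2j)\theta)$, we get
\begin{equation}\label{eq:cheb}
|P_N(s)|\le\min\{1,N|s|\}\cosh(N\beta).
\end{equation}
Moreover $|s-1|+|s+1|=2\cosh\beta$, so $\beta^2/2\le\cosh\beta-1\le\mathrm{dist}(s,[-1,1])$. Therefore
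\begin{equation}\label{eq:cosh}
\cosh(N\beta)\le e^{N^2\beta^2/2}\le\exp\big(N^2\,\mathrm{dist}(s,[-1,1])\big).
\end{equation}

Define $\chi(t)=P_N(\Psi^{-1}(t))/t$. This is an even holomorphic function on $\mathsf V$, real on both axes, with $\chi(0)=N/\Psi'(0)=\Lambda\alpha N$. By~\eqref{eq:cheb} and the Schwarz lemma on the disc $|t|<\rho$,
\begin{equation}\label{eq:chi}
|\chi(t)|\le e^{\alpha N}/\max\{\rho,|t|\}\qquad\forall t\in\mathsf V .
\end{equation}

For $z\in\CC^n$, write $w=(1-\eta)A(z-x_0)=a+ib$ with $a,b\in\R^n$, and let $t$ be either square root of $-\langle w,w\rangle$. Then $\Re(t^2)=\|b\|_2^2-\|a\|_2^2$ and $|\Re(t^2)|\le|t|^2\le\|a\|_2^2+\|b\|_2^2$. These relations imply
\begin{equation}\label{eq:root}
|\Re(t)|\le\|b\|_2,\qquad|\Im(t)|\le\|a\|_2,\qquad\|w\|_2^2\le|t|^2+2\min\{\|a\|_2^2,\|b\|_2^2\}.
\end{equation}
Since $\chi$ is even, it is a holomorphic function of $t^2$. Thus
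\[
h_N(z)=\chi(t)\,w
\]
is well defined and holomorphic on $\Omega'=\{z:\|b\|_2<\rho\}\supseteq\Omega$. It is real on $\R^n$, where $t$ is imaginary, and it satisfies (i).

By~\eqref{eq:chi} and~\eqref{eq:root} we have $\|h_N\|_2\le\sqrt3\,e^{\alpha N}$ on $\Omega'$. As $\|A\|_2\le D$, the set $\Omega'$ contains the complex ball of radius $\eta\rho/D$ around each point of $\Omega$. Cauchy's estimates give (ii).

For (iii), note that $y\in\delta\M$ implies $|\Re(t)|\le\|b\|_2\le\delta$. The function $\Psi^{-1}$ is bounded on $\mathsf V$, so it is $C$-Lipschitz on the substrip $|\Re(t)|\le\delta$. It vanishes at $0$ and maps $[-\delta,\delta]$ to $[-1,1]$. Hence $s=\Psi^{-1}(t)$ satisfies $|s|\le C|t|$ and $\mathrm{dist}(s,[-1,1])\le C|\Im(t)|\le C\|a\|_2$. From~\eqref{eq:cheb}, \eqref{eq:cosh} and~\eqref{eq:root},
\[
\|h_N(z)\|_2\le(|t|+2\|a\|_2)\,|\chi(t)|\le(1+CN\|a\|_2)\exp(CN^2\|a\|_2).
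\]
It remains to use $\|a\|_2\le D\|x-x_0\|_2$.
\end{proof}

\section{Strongly convex imaginary online optimization}\label{sec:cvx}
For $Q\succ0$ and $L>0$, let
\[
\mathcal F(Q,L)=\{f\in\HH:\|f\|_\HH\le L,\ \nabla^2f(x)\succeq Q\ \ \forall x\in\KK\}.
\]
The choice $Q=\tau I_n$ is ordinary $\tau$-strong convexity.

\subsection{Bound from above}
Let $\Pi^Q_\KK$ be the projection onto $\KK$ in the norm $\|\cdot\|_Q$, and set
\[
l_k=1+\log k,\qquad N_k=\Big\lceil\frac{l_k/2+\log l_k}{\alpha}\Big\rceil,\qquad\frac1{\mu_k}=\sum_{j=1}^k\Big(1-\frac1{2l_j}\Big).
\]

\begin{algo}[Signed complex-step descent]\label{alg}
Start from any $x_1\in\KK$. For $k=1,2,\dots$:
\begin{enumerate}
\item play $x_k$ and, with fresh randomness, form $g_k=g_{N_k}(x_k)$ from one query to $f_k$ as in~\eqref{eq:g};
\item set $x_{k+1}=\Pi^Q_\KK(x_k-\mu_kQ^{-1}g_k)$.
\end{enumerate}
\end{algo}

The algorithm does not use $L$, $\sigma$ or $K$.

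\begin{theorem}[Regret of Algorithm~\ref{alg}]\label{thm:upper}
Let $K\ge16$ and $f_1,\dots,f_K\in\mathcal F(Q,L)$. Under Assumption~\ref{ass:noise}, Algorithm~\ref{alg} satisfies
\[
R_K\le\Gamma(Q)^2\Big(\frac{\sigma^2\Lambda^2}{24}\log^3K+C\big(L^2+\sigma^2\log\log K\big)\log^2K\Big).
\]
\end{theorem}
\begin{proof}
We adapt the analysis of~\cite{HAK07} to biased gradients, as in~\cite{APT20,Jon21}. Fix $x\in\KK$ and put $r_k=\E[\|x_k-x\|_Q^2]$. Strong convexity and the non-expansiveness of $\Pi^Q_\KK$ give
\begin{align*}
f_k(x_k)-f_k(x)&\le\langle\nabla f_k(x_k),x_k-x\rangle-\tfrac12\|x_k-x\|_Q^2,\\
\langle g_k,x_k-x\rangle&\le\tfrac1{2\mu_k}\big(\|x_k-x\|_Q^2-\|x_{k+1}-x\|_Q^2\big)+\tfrac{\mu_k}2\|g_k\|_{Q^{-1}}^2 .
\end{align*}
We have $N_k\le Cl_k$ and $e^{-\alpha N_k}\le k^{-1/2}/l_k$. So by~\eqref{eq:bias}, the conditional bias of $g_k$ has $Q^{-1}$-norm at most $b_k=C\Gamma Lk^{-1/2}$. Use
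\[
b_k\|x_k-x\|_Q\le\tfrac1{4l_k}\|x_k-x\|_Q^2+l_kb_k^2
\]
and the definition of $\mu_k$, with $1/\mu_0=0$, to obtain
\begin{equation}\label{eq:step}
\E[f_k(x_k)]-f_k(x)\le\frac{r_k}{2\mu_{k-1}}-\frac{r_{k+1}}{2\mu_k}+l_kb_k^2+\frac{\mu_k}2\,\E\big[\|g_k\|_{Q^{-1}}^2\big].
\end{equation}

Splitting at $j=\sqrt k$ shows that $\sum_{j\le k}1/l_j\le Ck/l_k$. As also $\mu_k\le2/k$, we get $\mu_k\le(1+C/l_k)/k$. Furthermore $\alpha N_k\le\frac12\log k+\log l_k+C$. By~\eqref{eq:var}, the last two terms of~\eqref{eq:step} add up to at most
\[
\frac{\Gamma^2}k\Big(\frac{\sigma^2\Lambda^2}8\log^2k+C\big(L^2+\sigma^2(1+\log l_k)\big)l_k\Big).
\]
Now sum over $k$. The first two terms of~\eqref{eq:step} telescope to a non-positive number, and $\sum_{k\le K}k^{-1}\log^2k\le\frac13\log^3K+C$.
\end{proof}

\begin{remark}[Local analyticity]\label{rem:local}
The tube is needed only for the exact constant. Suppose that the losses are real on real points, satisfy $\nabla^2f_k\succeq Q$ on $\KK$, and are merely holomorphic and bounded by $L$ within distance $r$ of $\KK$ in $\CC^n$. Put $\delta'=\min\{\delta,r/(4D)\}$, and use $\Psi(s)=\delta's$, $\alpha=1$ and $\Lambda=1/\delta'$ in the algorithm. Then $|T|\le r/(2D)$ on the strip $|\Im(\theta)|<1$, and the Schwarz lemma gives~\eqref{eq:phi} for $|t|<r/D$. The proofs of Lemma~\ref{lem:est} and Theorem~\ref{thm:upper} go through with constants that also depend on $r$. In particular, the regret $O(K^{1/3})$ from~\cite[Section~4.2]{Jon21} improves to $O(\log^3K)$ under the assumptions made there for the constrained problem.
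\end{remark}

\subsection{Bound from below}\label{sec:lower}
Call $f\in\HH$ \textbf{\textit{regular}} if it has a unique minimizer $x_f$ over $\KK$, this point is interior, and $Q_f=\nabla^2f(x_f)\succ0$. Convexity is not required. Call $f$ $D$-\textbf{\textit{regular}} if moreover
\[
\|f\|_\HH\le D,\qquad x_f+D^{-1}\B\subseteq\KK,\qquad f(x)-f(x_f)\ge D^{-1}\|x-x_f\|_2^2\quad\forall x\in\KK .
\]
By compactness, every regular function is $D$-regular for all large $D$.

\begin{theorem}[Local bound from below]\label{thm:lower}
Let the noise be Gaussian, let $f_0$ be $D$-regular and let $K\ge C$. For every algorithm there is an $f\in\HH$ such that $\|f-f_0\|_\HH\le C/\log^4K$, the difference $f-f_0$ is convex on $\R^n$, and
\[
R_K(f)\ge\Gamma(Q_{f_0})^2\Big(\frac{\sigma^2\Lambda^2}{24}\log^3K-C\log(n\log K)\log^2K\Big).
\]
\end{theorem}
\begin{proof}
Write $x_0=x_{f_0}$, $Q=Q_{f_0}$, $\Gamma=\Gamma(Q)$, $\lambda=\log K$ and $\eta=1/\lambda$. The condition $K\ge C$ makes $\eta$ as small as we need. We have $2D^{-1}I_n\preceq Q\preceq DI_n$. The matrix $I_n/D$ is feasible in~\eqref{eq:constants} and every feasible matrix has norm at most $D$. Hence
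\begin{equation}\label{eq:Gamma}
cn\le\Gamma\le Cn .
\end{equation}

\textit{Step 1: one prior for all time scales.}
Let $A$ attain the maximum in~\eqref{eq:constants}. For each odd $N\le\lambda/(2\alpha)$, take $h_N$ from Lemma~\ref{lem:fields} and put $\varepsilon_N=\eta^7e^{-\alpha N}/\sqrt n$. Draw independent vectors $\nu_N\in[-\varepsilon_N,\varepsilon_N]^n$ with the density of Lemma~\ref{lem:vt}, and write $\nu$ for their collection. There are at most $C\lambda$ of them, so Lemma~\ref{lem:fields}(ii) gives $\|\sum_N\langle\nu_N,h_N\rangle\|_\HH\le C_1\eta^4$. Define
\[
f_\nu(z)=f_0(z)+\tfrac12C_1\eta^4\langle z,z\rangle+\textstyle\sum_N\langle\nu_N,h_N(z)\rangle .
\]
Then $f_\nu-f_0$ is convex on $\R^n$ and has norm at most $2C_1\eta^4$. By Lemma~\ref{lem:stable}, $f_\nu$ is $5D$-regular, and its minimizer $x_\nu$ and Hessian $Q_\nu=\nabla^2f_\nu(x_\nu)$ satisfy
\begin{equation}\label{eq:shift}
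\|x_\nu-x_0\|_2+\|Q_\nu-Q\|_2\le C\eta^4 .
\end{equation}
From now on expectations include $\nu$. It suffices to prove the bound for the average $\bar R$ of $R_K(f_\nu)$. By~\eqref{eq:Gamma}, we may assume that $\bar R\le n^2\lambda^4$.

\textit{Step 2: real excursions are rare.}
Call round $k$ \textit{near} if $\|x_k-x_0\|_2\le\eta^3$ and \textit{far} otherwise. By~\eqref{eq:shift} and $5D$-regularity, a far round has regret at least $c\eta^6$. No round has negative regret, so
\begin{equation}\label{eq:far}
\E[\text{number of far rounds}]\le Cn^2\lambda^{10}.
\end{equation}
Put $\widetilde x_k=x_k$ in near rounds and $\widetilde x_k=x_0$ in far rounds. We claim that
\begin{equation}\label{eq:loss}
f_\nu(x_k)-f_\nu(x_\nu)\ge\tfrac12(1-\eta)\|\widetilde x_k-x_\nu\|_Q^2 .
\end{equation}
On the ball $x_0+\eta^3\B$ we have $\|\nabla^2f_\nu-Q\|_2\le C\eta^3$ by~\eqref{eq:hess}, and so $\nabla^2f_\nu\succeq(1-\eta)Q$. This ball contains the critical point $x_\nu$, which proves~\eqref{eq:loss} for near rounds. In a far round the left side is at least $c\eta^6$ and the right side is at most $C\eta^8$.

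\textit{Step 3: the information about one scale.}
Fix an odd $N\le\lambda/(2\alpha)$. By Lemma~\ref{lem:fields}(iii), in a near round $j$ we have $\|h_N(z_j)\|_2^2\le\exp(CN^2\eta^3)\le1+C\eta$. In a far round, $\|h_N(z_j)\|_2^2\le4e^{2\alpha N}$. Together with~\eqref{eq:far}, this gives
\begin{equation}\label{eq:info}
\mathcal I_{N,k}:=\frac{n\pi^2}{\varepsilon_N^2}+\frac1{\sigma^2}\sum_{j<k}\E\big[\|h_N(z_j)\|_2^2\big]\le\frac{(1+C\eta)k+Cn^2\lambda^{14}e^{2\alpha N}}{\sigma^2}.
\end{equation}

\textit{Step 4: the effect of one scale on the minimizer.}
By the implicit function theorem, $\nu\mapsto x_\nu$ is continuously differentiable and
\[
\partial x_\nu/\partial\nu_N=-Q_\nu^{-1}h_N'(x_\nu)^\T .
\]
Since $N\eta\le C$, Lemma~\ref{lem:fields}(iii) gives $\|h_N\|_2\le C$ on the complex ball of radius $\eta^2$ around $x_0$. By Cauchy's estimates, $h_N'$ is $C\eta^{-4}$-Lipschitz on the ball of half that radius. Then~\eqref{eq:shift} and Lemma~\ref{lem:fields}(i) yield
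\[
\|h_N'(x_\nu)-\Lambda\alpha NA\|_2\le C,\qquad\|Q^{1/2}Q_\nu^{-1}-Q^{-1/2}\|_2\le C\eta^4 .
\]
Let $\psi(\nu)=Q^{1/2}x_\nu$. Taking traces and using~\eqref{eq:Gamma}, we find for every $\nu$ that
\begin{equation}\label{eq:div}
-\dv_{\nu_N}\psi\ge\Lambda\alpha N\Tr(Q^{-1/2}A^\T)-Cn\ge\Gamma\Lambda(\alpha N-C_2).
\end{equation}

\textit{Step 5: matching scales to rounds.}
Let $k_0=e^{4\alpha}n^2\lambda^{15}$ and $k_1=e^{2C_2}k_0$. Given $k$ with $k_1\le k\le K$, choose an odd $N$ such that
\[
\log(k/k_0)\le2\alpha N\le\log(k/k_0)+4\alpha .
\]
Then $n^2\lambda^{14}e^{2\alpha N}\le\eta k$, and in particular $N\le\lambda/(2\alpha)$. So~\eqref{eq:info} becomes $\mathcal I_{N,k}\le(1+C\eta)k/\sigma^2$, and the right side of~\eqref{eq:div} is at least $\frac12\Gamma\Lambda\log(k/k_1)\ge0$.

Apply Lemma~\ref{lem:vt} to the parameter $\nu_N$ and the estimator $Q^{1/2}\widetilde x_k$, with the other scales as the nuisance variable. Together with~\eqref{eq:loss}, this gives
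\[
\E[f_\nu(x_k)-f_\nu(x_\nu)]\ge(1-C\eta)\,\frac{\sigma^2\Lambda^2\Gamma^2}{8}\cdot\frac{\log^2(k/k_1)}k .
\]
The prior does not depend on $k$, so these bounds can be added. The function $s\mapsto s^{-1}\log^2(s/k_1)$ is unimodal and at most one on $[k_1,\infty)$. Hence
\[
\sum_{k_1\le k\le K}\frac{\log^2(k/k_1)}k\ge\frac13\max\{\lambda-\log k_1,0\}^3-C\ge\frac{\lambda^3}3-\lambda^2\log k_1-C,
\]
also when the sum is empty. Since $\log k_1\le C\log(n\lambda)$, the theorem follows.
\end{proof}

\subsection{The minimax regret}
Let $\mathcal R_K(Q,L)$ be the infimum over all algorithms of the supremum of $R_K$ over all sequences in $\mathcal F(Q,L)$.

\begin{theorem}[Minimax regret]\label{thm:minimax}
Let the noise be Gaussian, $0\in\mathrm{int}(\KK)$, $Q\succ0$ and $L>\|Q\|_2$. Take $D$ so large that also $D^{-1}\B\subseteq\KK$, $Q\succeq2D^{-1}I_n$ and $\|Q\|_2+D^{-1}\le L\le D$. There is a constant $C$, depending only on $(\delta,\rho,\sigma,D)$, such that for all $K\ge C$,
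\[
\left|\frac{24\,\mathcal R_K(Q,L)}{\sigma^2\Lambda^2\,\Gamma(Q)^2\log^3K}-1\right|\le C\,\frac{\log(n\log K)}{\log K}.
\]
This remains true if all losses are required to be equal, if the oracle returns only imaginary parts, or both.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound for arbitrary sequences, using only imaginary parts. For the lower bound, apply Theorem~\ref{thm:lower} to the $D$-regular function $f_0(z)=\frac12\langle z,Qz\rangle$. The resulting $f$ satisfies $\nabla^2f\succeq Q$ because $f-f_0$ is convex. It also satisfies $\|f\|_\HH\le\|Q\|_2+C/\log^4K\le L$. Hence $f\in\mathcal F(Q,L)$.
\end{proof}

For $\M=\B$ and $Q=\tau I_n$, Example~\ref{ex:solids} turns this into the formula of the abstract. If also $\KK=\B$, then $D$ can be chosen independently of $n$, so the formula holds whenever $\log n=o(\log K)$.

\section{Nonconvex imaginary optimization}\label{sec:ncvx}
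A budget of $o(\log^3K)$ rounds suffices to locate the global minimizer roughly and to estimate the Hessian there. Neither convexity nor knowledge of the curvature therefore affects the leading term. In this section $n,\KK,\M,\delta,\rho$ and $\sigma$ are fixed, and for regular $f$ we put
\[
\mathsf r(f)=\tfrac1{24}\,\sigma^2\Lambda^2\,\Gamma(Q_f)^2 .
\]
By Lemmas~\ref{lem:stable} and~\ref{lem:design}, the regular functions form a non-empty open set $\mathcal U\subset\HH$, on which $\mathsf r$ is continuous.

\begin{theorem}[Regret of an individual function]\label{thm:ncvx}
\leavevmode
\begin{enumerate}[(i)]
\item There is an algorithm that uses only $\KK,\M,\delta,\rho$ and $K$ such that, under Assumption~\ref{ass:noise}, every $f\in\mathcal U$ satisfies $\limsup_{K\to\infty}R_K(f)/\log^3K\le\mathsf r(f)$.
\item Let the noise be Gaussian and fix any algorithm for each horizon $K$. Then the functions $f\in\mathcal U$ with $\limsup_{K\to\infty}R_K(f)/\log^3K<\mathsf r(f)$ form a set of the first category in $\HH$.
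\end{enumerate}
\end{theorem}
\begin{proof}
(i) In this part $K$ is large, and $O(\cdot)$ may depend on $f$ and $n$. Put $s=1/\log\log K$ and $m=\lceil16\log K\rceil$. Query each point $x$ of the real grid $G=\KK\cap s\mathbb Z^n$ in $m$ blocks of $m$ rounds. Let $\widehat f(x)$ be a median of the $m$ block averages of the real parts. This stage takes $m^2|G|=O((\log\log K)^n\log^2K)$ rounds, so its regret is $o(\log^3K)$.

By Chebyshev's inequality, each block average has error greater than $2\sigma/\sqrt m$ with conditional probability at most $1/4$. By the Azuma--Hoeffding inequality, the median has such an error with probability at most $e^{-m/8}\le K^{-2}$. So with probability at least $1-1/K$,
\begin{equation}\label{eq:good}
|\widehat f(x)-f(x)|\le s^3\qquad\forall x\in G .
\end{equation}
The complementary event contributes $O(1)$ to the regret.

Let $\widehat x$ minimize $\widehat f$ over $G$, and define the symmetric matrix
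\[
\widehat Q_{ab}=s^{-2}\big(\widehat f(\widehat x+se_a+se_b)-\widehat f(\widehat x+se_a)-\widehat f(\widehat x+se_b)+\widehat f(\widehat x)\big),
\]
where $e_1,\dots,e_n$ is the standard basis. In the remaining rounds run Algorithm~\ref{alg} with the feasible set $\KK'=\KK\cap(\widehat x+s^{1/2}\B)$ and the matrix $Q'=\widehat Q-s^{1/4}I_n$. If a required point is not in $G$, or if $Q'$ is not positive definite, play $\widehat x$ instead.

Suppose that~\eqref{eq:good} holds. Some grid point is within $O(s)$ of the interior critical point $x_f$, so $f(\widehat x)-f(x_f)=O(s^2)$. Quadratic growth gives $\|\widehat x-x_f\|_2=O(s)$. Hence the required points are in $G$, we have $x_f\in\KK'$, and Taylor's theorem gives $\widehat Q=Q_f+O(s)$. On $\KK'$ we have $\nabla^2f=Q_f+O(s^{1/2})\succeq Q'\succ0$. Theorem~\ref{thm:upper} therefore applies conditionally on the first stage, with $L=\|f\|_\HH$. Since $Q'=Q_f+O(s^{1/4})$ and $\Gamma$ is continuous, it bounds the remaining regret by $(\mathsf r(f)+o(1))\log^3K$.

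(ii) For fixed $K$, the laws of the seed and the answers under $f$ and $\widetilde f$ have Kullback--Leibler divergence at most $CK\|f-\widetilde f\|_\HH^2$. The losses are bounded on $\KK$ and differ there by at most $C\|f-\widetilde f\|_\HH$. So by Pinsker's inequality, $f\mapsto R_K(f)$ is continuous. For each integer $q\ge2$, the set
\[
\mathcal U_q=\{f\in\mathcal U:R_K(f)>(\mathsf r(f)-1/q)\log^3K\text{ for some }K\ge q\}
\]
is therefore open. It is also dense in $\mathcal U$. Indeed, given $f_0\in\mathcal U$, Theorem~\ref{thm:lower} provides functions $f^{(K)}\to f_0$ with $R_K(f^{(K)})\ge(\mathsf r(f_0)-o(1))\log^3K$. By continuity of $\mathsf r$, these eventually lie in $\mathcal U_q$. The set in (ii) is contained in $\bigcup_q(\mathcal U\setminus\mathcal U_q)$, which is a countable union of nowhere dense sets.
\end{proof}

By Baire's theorem, (ii) shows that the third power of the logarithm does not come from tailoring the loss to the horizon. Every algorithm pays it, along a sequence of horizons, on a dense set of fixed regular functions.

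\section{Discussion}\label{sec:disc}

\subsection{On the necessity of long imaginary steps}
In Algorithm~\ref{alg} we have $p_1+p_{2N}\ge8/\pi^2$. So most steps have length $t_1\sim\pi/(\Lambda\log k)$, which shrinks very slowly. The constant $\Lambda$ is asymptotic to $1/(\delta\log(\rho/\delta))$ as $\delta\downarrow0$. It is about $1.198/\rho$ at $\delta=\rho/2$ and tends to $1/\rho$ as $\delta\uparrow\rho$. Little is therefore gained by approaching the singularities. On the other hand, under additive noise, steps of order $K^{-1/4}$ cannot beat the $\sqrt K$ barrier. The case $\delta=0$ of the following statement is due to Shamir~\cite{Sha13}, up to constants.

\begin{proposition}[Short steps]\label{prop:short}
Let $\KK=\M=\B$, let the noise be Gaussian, and let $\delta\ge0$ and $\tau>0$ satisfy $\tau\delta^2\le n\sigma/\sqrt K\le\tau$. Every algorithm has regret at least $n\sigma\sqrt K/27$ on some quadratic with Hessian $\tau I_n$ and minimizer in $\KK$.
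\end{proposition}
\begin{proof}
Put $W=n\sigma\sqrt K$ and $\varepsilon^2=\tau\sigma/\sqrt K$. Draw $\nu$ as in Lemma~\ref{lem:vt}, and let $\bar R$ be the average regret on $f_\nu(z)=\frac\tau2\langle z,z\rangle+\langle\nu,z\rangle$. The minimizer $x_\nu=-\nu/\tau$ satisfies $\|x_\nu\|_2^2\le W/(\tau K)\le1$. Since $\|z_j\|_2^2\le\delta^2+2\|x_\nu\|_2^2+2\|x_j-x_\nu\|_2^2$, we have $\sum_j\E[\|z_j\|_2^2]\le(3W+4\bar R)/\tau$. Also $n\pi^2/\varepsilon^2=\pi^2W/(\tau\sigma^2)$. Apply Lemma~\ref{lem:vt} in each round, with $h(z)=z$, $\psi=x_\nu$ and $\widehat\psi=x_k$. This gives $\bar R\ge W^2/(26W+8\bar R)$, and hence $\bar R\ge W/27$.
\end{proof}

\subsection{Future work}
Our exact constant requires the exploration set and the base of the tube to be multiples of the same solid. For other pairs we expect a pluripotential-theoretic quantity to take the place of $\Lambda\Gamma(Q)$. We have also not shown that the constant can be attained without knowing $\rho$. Finally, the relative error in Theorem~\ref{thm:minimax} decays slowly, and the first stage in Theorem~\ref{thm:ncvx} is exponential in $n$. The behaviour at moderate horizons calls for a numerical study.

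\subsection{Conclusion}
For strongly convex losses that are analytic on a tube, imaginary exploration reduces the regret caused by noisy evaluations from order $\sqrt K$ to order $\log^3K$, and no further. The leading constant splits into a factor for the noise, a factor for the geometry and a factor for the width of the tube. One signed complex step per round attains it.

\appendix
\section{Auxiliary results}
The tube $\Omega$ contains the open complex ball of radius $\rho/D$ around every real point. By Cauchy's estimate, every $f\in\HH$ therefore satisfies
\begin{equation}\label{eq:hess}
\|\nabla^2f(x)-\nabla^2f(x')\|_2\le(D/\rho)\,\|f\|_\HH\,\|x-x'\|_2\qquad\forall x,x'\in\R^n .
\end{equation}

\begin{lemma}[Stability of regular functions]\label{lem:stable}
Let $f_0$ be $D$-regular and $\varepsilon=\|f-f_0\|_\HH\le c$. Then $f$ is $5D$-regular and $\|x_f-x_{f_0}\|_2+\|Q_f-Q_{f_0}\|_2\le C\varepsilon$.
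\end{lemma}
\begin{proof}
Write $x_0=x_{f_0}$. We have $Q_{f_0}\succeq2D^{-1}I_n$. By~\eqref{eq:hess} there is a radius $r=r(\rho,D)\in(0,1/D]$ such that $\nabla^2f\succeq D^{-1}I_n$ on $x_0+r\B$ whenever $\varepsilon\le1/(2D)$. Assume also that $4D^2\varepsilon\le r$. As $f-f_0$ is $2D\varepsilon$-Lipschitz on $\KK$,
\[
f(x)-f(x_0)\ge D^{-1}\|x-x_0\|_2^2-2D\varepsilon\|x-x_0\|_2\qquad\forall x\in\KK .
\]
So every minimizer $x_f$ is within $2D^2\varepsilon\le r/2$ of $x_0$. Inside the ball, strong convexity gives $f(x)-f(x_f)\ge\|x-x_f\|_2^2/(2D)$. Outside it, the last display gives
\[
f(x)-f(x_f)\ge\|x-x_0\|_2^2/(2D)\ge2\|x-x_f\|_2^2/(9D).
\]
Thus $f$ is $5D$-regular. The bound on the Hessians follows from~\eqref{eq:hess}.
\end{proof}

The next lemma is a form of the van Trees inequality~\cite{GL95}. We include the proof because the queries are adaptive.

\begin{lemma}[van Trees inequality]\label{lem:vt}
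Let $\nu$ have density $q(\nu)=\prod_{a=1}^n\varepsilon^{-1}\cos^2(\pi\nu_a/(2\varepsilon))$ on $[-\varepsilon,\varepsilon]^n$, and let $\zeta$ be an independent nuisance variable. Run an algorithm with Gaussian noise on the fixed loss $F_\zeta+\langle\nu,h\rangle$, where $F_\zeta$ and the components of $h$ belong to $\HH$. Let $\psi(\nu,\zeta)\in\R^n$ be bounded, with bounded continuous derivative in $\nu$. Let $\widehat\psi\in\R^n$ be a bounded function of the seed and the first $k-1$ answers. Then
\[
\big(\E[\dv_\nu\psi]\big)^2\le\E\big[\|\widehat\psi-\psi\|_2^2\big]\cdot\Big(\frac{n\pi^2}{\varepsilon^2}+\frac1{\sigma^2}\sum_{j<k}\E\big[\|h(z_j)\|_2^2\big]\Big).
\]
\end{lemma}
\begin{proof}
Condition on $\zeta$ and the seed. Each query $z_j$ is then a function of the earlier answers. The joint density of $\nu$ and the answers $o_1,\dots,o_{k-1}$ is a constant multiple of
\[
q(\nu)\textstyle\prod_{j<k}\exp\big(-|o_j-F_\zeta(z_j)-\langle\nu,h(z_j)\rangle|^2/(2\sigma^2)\big).
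\]
Its logarithmic gradient in $\nu$ is
\[
S=\nabla\log q(\nu)+\sigma^{-2}\textstyle\sum_{j<k}\big(\Re(\xi_j)\Re(h(z_j))+\Im(\xi_j)\Im(h(z_j))\big).
\]
The density vanishes on the boundary of the cube. Integrating by parts in $\nu$ and then removing the conditioning gives $\E[\langle\widehat\psi-\psi,S\rangle]=\E[\dv_\nu\psi]$. The $j$th term of the sum has mean zero given $\nu$, $\zeta$, the seed and the past, so all terms of $S$ are orthogonal. Since $\E[\|\nabla\log q\|_2^2]=n\pi^2/\varepsilon^2$, the last factor in the statement equals $\E[\|S\|_2^2]$. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\end{document}
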